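# The worst-case size of Wald tests for indirect effects with time-varying mediators and confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional indirect effects with a time-varying categorical mediator can be estimated efficiently, and the estimates are reported with Wald intervals. We determine how far this form of inference can be trusted. We assume that the two factors of the mediational g-formula are estimated efficiently, with a nonsingular joint Gaussian limit. If the mediator has $K$ possible trajectories, the supremum over null distributions of the limiting rejection probability of the level-$\alpha$ Wald test is exactly $\max\{\alpha,\Pr(\chi^2_{K-1}>4z^2)\}$, where $z$ is the normal critical value. The 5% test is therefore valid at every fixed null distribution if and only if $K\le 8$. With three visits and three categories its worst-case size is 0.95. This supremum allows probabilities arbitrarily close to zero, so we also study $\tau$ visits with $J$ categories, each of conditional probability at least $\varepsilon$. With $\rho=1-J\varepsilon$, the smallest valid critical value is then $\{(J^\tau-1)\rho^2/(2+2\rho^2)\}^{1/2}$, up to an additive constant that depends only on $\alpha$. Both lower bounds come from randomized trials of a treatment that affects nothing, and they hold when all nuisance functions are known.

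## 1 Introduction

An indirect effect combines the effect of a treatment on a mediator with the effect of that mediator on an outcome. When both are absent, its gradient vanishes and the Delta method does not apply. For a product of two coefficients, the Wald test of Sobel (1982) errs on the safe side at this point. Its squared statistic converges to $\frac14\chi^2_1$, whatever the correlation between the two estimators (Glonek, 1993).

Díaz, Williams and Rudolph (2022), henceforth DWR, developed efficient estimators of the longitudinal interventional effects of VanderWeele and Tchetgen Tchetgen (2017). Their indirect effect is an inner product of two vectors indexed by mediator trajectories. They estimate each vector by sequential regression, multiply the estimates, and obtain Wald intervals from the efficient influence function. Gilbert et al. (2024) extended the approach to modified treatment policies. DWR identify the number of trajectories as a computational limitation. We show that it also limits the validity of the inference, at sizes where computation is easy.

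The closest earlier work concerns Wald tests at singular points. Drton and Xiao (2016, Proposition 3.6) bound the limiting squared statistic of a quadratic form in $k$ variables by $\frac14\chi^2_k$. Dufour, Renault and Zinde-Walsh (2013) give bounds for polynomial restrictions and show that the test of a sum of squares can over-reject. With $K$ trajectories we have $k=2(K-1)$, so these results guarantee validity at the 5% level for $K\le4$. They do not say what happens for larger $K$, or which covariance matrices a mediation model can produce. Bei and Navjeevan (2026) show that regular estimation is impossible near singular points, and they report undercoverage of Wald intervals in simulations for a product of coefficients.

In this paper we work under the asymptotic normality and nonsingularity conditions of §2 and establish the following.

(i) We find the exact worst-case pointwise asymptotic size for every $K$. The upper bound improves that of Drton and Xiao for every indefinite quadratic form.

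(ii) We show that a lower bound on the mediator probabilities limits the average squared canonical correlation between the two estimated vectors, whatever the number of visits.

(iii) Under that lower bound we find the smallest valid critical value up to an additive constant. The same expression holds for tests at fixed distributions and for intervals along drifting sequences.

(iv) We give a balanced trial of an inert treatment in which, with known nuisance functions, the test rejects with probability tending to one as $n$ and $K$ grow at any relative rate.

Our lower bounds concern the Wald procedure and do not apply to every test. Nor do they contradict the weak convergence theorem of DWR, which gives a degenerate limit for the indirect effect in our examples.

In §2 we define the statistic, in §3 we find its size, and in §4 we study critical values. In §5 we present the example behind the lower bounds. Proofs are in the supplementary materials.

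## 2 Notation and definition of the Wald statistic

We observe $n$ independent copies of $X=(L_1,A_1,Z_1,M_1,\dots,L_\tau,A_\tau,Z_\tau,M_\tau,Y)\sim P$. Here $A_t$ is treatment or censoring, $L_t$ and $Z_t$ are covariates, and $Y=L_{\tau+1}$ is the outcome. The mediator $M_t$ takes values in $\{1,\dots,J_t\}$, with $J_t\ge2$. Put
$$K_t=J_1\cdots J_t,\qquad K=K_\tau,\qquad d=K-1.$$
Bars denote histories, and $H_{A,t}$ and $H_{M,t}$ collect all variables preceding $A_t$ and $M_t$. The corresponding conditional mass functions are $g_{A,t}$ and $g_{M,t}$.

We compare the regimes $\bar a'=(1,1,\dots,1)$ and $\bar a^\star=(0,1,\dots,1)$, as in the application of DWR. Our upper bounds hold for any pair of regimes satisfying the assumptions below. Define
$$W_t'=\prod_{s\le t}\frac{1\{A_s=a_s'\}}{g_{A,s}(a_s'\mid H_{A,s})},\qquad V_t=\prod_{s\le t}\frac{1\{M_s=m_s\}}{g_{M,s}(m_s\mid H_{M,s})},$$
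and define $W_t^\star$ in the same way from $\bar a^\star$. Empty products equal one.

For a trajectory $\bar m$, start from $Q_{Z,\tau+1}=Y$ and let
$$Q_{L,t}=E[Q_{Z,t+1}\mid M_t=m_t,H_{M,t}],\qquad Q_{Z,t}=E[Q_{L,t}\mid A_t=a_t',H_{A,t}].$$
The parameter $\varphi(\bar m)=E[Q_{Z,1}]$ has uncentered efficient influence function
$$D_\varphi(\bar m)=Q_{Z,1}+\sum_{t=1}^\tau W_t'\{V_{t-1}(Q_{L,t}-Q_{Z,t})+V_t(Q_{Z,t+1}-Q_{L,t})\}.\tag{1}$$
For a function $h$ of the trajectory, start from $q'_{\tau+1}=h(\bar M)$, let $q_t'=E[q'_{t+1}\mid A_t=a_t',H_{A,t}]$, and put
$$D'_\lambda(h)=q_1'+\sum_{t=1}^\tau W_t'(q'_{t+1}-q'_t).\tag{2}$$
Define $D^\star_\lambda$ from $\bar a^\star$, and let $D_\delta=D'_\lambda-D^\star_\lambda$. When $h$ is the indicator of $\bar m$, we write $D_\delta(\bar m)$ and $\delta(\bar m)=E[D_\delta(\bar m)]$.

Under the identification conditions of DWR, $\varphi(\bar m)$ is the mean outcome under $(\bar a',\bar m)$, and $\delta$ is the difference between the mediator distributions under the two regimes. The interventional indirect effect is
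$$\psi=\sum_{\bar m}\varphi(\bar m)\delta(\bar m).$$

Let the columns of $B\in\mathbb R^{K\times d}$ be an orthonormal basis of the vectors whose entries sum to zero. Write $\xi=(\beta,\gamma)$ and $\Sigma$ for the mean and covariance of $D=(B^\top D_\varphi,B^\top D_\delta)$. Since $\delta$ sums to zero, $\psi=\beta^\top\gamma$.

**A1 (Model).** The outcome is bounded. The probabilities $g_{A,t}(a_t'\mid\cdot)$, $g_{A,t}(a_t^\star\mid\cdot)$ and $g_{M,t}(m\mid\cdot)$ are bounded away from zero. The matrix $\Sigma$ is nonsingular.

We let $\mathcal P$ denote the set of distributions satisfying A1. The bounds in A1 may depend on the distribution. Let $\hat\xi=(\hat\beta,\hat\gamma)$ and $\hat\Sigma$ be the empirical mean and covariance of $D$, evaluated at estimated nuisance functions.

**A2 (Estimator).** Assume:

(i) The estimated values of $D_\delta(\bar m)$ sum to zero over $\bar m$.

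(ii) At each $P\in\mathcal P$, $\sqrt n(\hat\xi-\xi)\rightsquigarrow N(0,\Sigma)$ and $\hat\Sigma\to\Sigma$ in probability.

Part (i) holds when the fitted mediator probabilities sum to one. Part (ii) is the behavior that the rate conditions of DWR are designed to deliver. Both parts hold when the true nuisance functions are used.

Applied to the indirect effect, the construction of DWR gives
$$\hat\psi=\hat\beta^\top\hat\gamma,\qquad \hat\sigma^2=(\hat\gamma,\hat\beta)^\top\hat\Sigma\,(\hat\gamma,\hat\beta),\qquad T_n=\frac{\sqrt n(\hat\psi-\psi)}{\hat\sigma}.$$
None of these depends on the choice of $B$. Throughout, $\alpha\in(0,1/2]$ is fixed and $z$ is the $1-\alpha/2$ normal quantile. The Wald interval misses $\psi$ when $|T_n|>z$.

For $(x,y)\sim N(0,\Sigma)$ and $\mu=(\mu_1,\mu_2)$, define
$$T(\mu,\Sigma)=\frac{(\mu_1+x)^\top(\mu_2+y)-\mu_1^\top\mu_2}{(G^\top\Sigma G)^{1/2}},\qquad G=(\mu_2+y,\ \mu_1+x).\tag{3}$$
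At a fixed $P$, the limit of $T_n$ is standard normal if $\xi\ne0$ and is $T(0,\Sigma)$ if $\xi=0$.

## 3 Worst-case size

For $\mathcal Q\subset\mathcal P$, define the worst-case pointwise asymptotic size
$$\operatorname{size}(\mathcal Q)=\sup_{P\in\mathcal Q:\ \psi(P)=0}\ \lim_{n\to\infty}P(|T_n|>z).$$
Our first lemma bounds a singular Wald statistic using the signs of the eigenvalues of the form being tested.

**Lemma 1 (Signature bound).** *Let $f$ be a nonzero quadratic form with $p$ positive and $q$ negative eigenvalues. Let $w\sim N(0,\Sigma)$ with $\Sigma$ nonsingular. Then*
$$\frac{f(w)^2}{\nabla f(w)^\top\Sigma\,\nabla f(w)}$$
*is stochastically no larger than $\frac14\chi^2_{\max(p,q)}$.*

The bound of Drton and Xiao has $p+q$ degrees of freedom. For the tetrad $w_1w_4-w_2w_3$ they obtain $\frac14\chi^2_2$ when $\Sigma$ is a Kronecker product, and Lemma 1 removes that condition. An inner product has $p=q=d$, and the mediation model makes the resulting bound sharp.

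**Theorem 1 (Exact size).** *Under A2, for all $\tau$ and $J_1,\dots,J_\tau$,*
$$\operatorname{size}(\mathcal P)=\max\{\alpha,\ \Pr(\chi^2_{K-1}>4z^2)\}.$$
*The supremum is unchanged if restricted to randomized trials, with arbitrary allocation probability, in which treatment affects no other variable.*

At the 5% level, $4z^2\approx15.37$. This lies between the 0.95 quantiles of $\chi^2_7$ and $\chi^2_8$, which are 14.07 and 15.51. The test is thus pointwise valid on $\mathcal P$ exactly when $K\le8$.

| Visits | Categories | $K$ | Worst-case size of the 5% test |
|---|---|---|---|
| 3 | 2 | 8 | 0.05 |
| 2 | 3 | 9 | 0.052 |
| 4 | 2 | 16 | 0.43 |
| 3 | 3 | 27 | 0.95 |
| 5 | 2 | 32 | 0.99 |

The cause is that both factors average over the same covariates. A chance imbalance in a confounder moves $\hat\beta$ and $\hat\gamma$ together. With known nuisance functions, $\hat\psi$ has bias $\operatorname{tr}(\Sigma_{12})/n$, where $\Sigma_{12}$ is the off-diagonal block of $\Sigma$. This is the familiar bias of a plug-in quadratic form (see, e.g., Kline, Saggio and Sølvsten, 2020). At $\xi=0$ the standard error is also of order $1/n$, so a larger sample does not help.

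## 4 Critical values under a positivity bound

The supremum in Theorem 1 is approached by mediators that are almost determined by the confounders. We now ask how much a quantitative positivity condition helps.

Let $J_t=J$ for all $t$, and fix $\varepsilon\in(0,1/J]$. Let $\mathcal P_\varepsilon$ contain the distributions in $\mathcal P$ with $g_{M,t}(m\mid H_{M,t})\ge\varepsilon$ almost surely for all $m$ and $t$. Put
$$\rho=1-J\varepsilon.$$
Let $r_1,\dots,r_d$ denote the canonical correlations between the two blocks of $\Sigma$.

**Lemma 2 (Positivity bounds the canonical correlations).** *Every $P\in\mathcal P_\varepsilon$ satisfies $\sum_{i=1}^d r_i^2\le\rho^2d$.*

The lemma allows any treatment mechanism satisfying A1 and any feedback between mediators and covariates. The next result converts canonical correlations into bounds on the Wald statistic. Define
$$\Delta(\Sigma)=\left\{\sum_{i=1}^d\frac{r_i^2}{2(1+r_i^2)}\right\}^{1/2},\qquad C_\alpha=\left(\frac32+\frac1\alpha\right)\sqrt{2\log(8/\alpha)}.$$

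**Lemma 3 (Location of the Wald statistic).** *For every $d$ and every nonsingular $\Sigma$, the following hold.*

*(i) For every $\mu$, $\Pr\{|T(\mu,\Sigma)|>\Delta(\Sigma)+C_\alpha\}\le\alpha$.*

*(ii) Suppose $\Sigma=\Sigma_0\otimes I_d$, where the $2\times2$ matrix $\Sigma_0$ has a nonnegative off-diagonal entry. Then for $s>0$,*
$$\Pr\{T(0,\Sigma)<\Delta(\Sigma)-\tfrac12-\tfrac32s\}\le3e^{-s^2/2}.$$

*(iii) $|T(0,\Sigma)|\le|N|+\mathcal E$ for random variables with $N\sim N(0,1)$ and $E[\mathcal E^2]=\sum_ir_i^2/(1-r_i^2)$.*

Part (i) holds for every mean, so it also covers distributions that change with $n$. Call a sequence $P_n\in\mathcal P$ *admissible* if $\Sigma(P_n)$ has a nonsingular limit $\Sigma$ and both convergences in A2(ii) hold along $P_n$, with centering $\xi(P_n)$. We consider two critical values:

- $c_{\rm test}$ is the infimum of the $c$ for which $\lim_nP(|T_n|>c)\le\alpha$ at every $P\in\mathcal P_\varepsilon$ with $\psi(P)=0$.
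- $c_{\rm int}$ is the infimum of the $c$ for which $\limsup_nP_n(|T_n|>c)\le\alpha$ along every admissible sequence in $\mathcal P_\varepsilon$, null or not.

**Theorem 2 (Smallest valid critical value).** *Under A2, for all $J\ge2$, $\tau\ge1$ and $\varepsilon\in(0,1/J]$,*
$$\Delta^\star-4\ \le\ c_{\rm test}\ \le\ c_{\rm int}\ \le\ \Delta^\star+C_\alpha,\qquad \Delta^\star=\sqrt{\frac{(J^\tau-1)\rho^2}{2(1+\rho^2)}}.$$
*If validity is required only in 1:1 randomized trials in $\mathcal P_\varepsilon$ whose treatment affects no other variable, the lower bound holds with $\rho^2/2$ in place of $\rho^2$.*

For fixed $\rho>0$, the required critical value therefore grows exponentially with the number of visits. The next corollary locates the transition for the usual critical value. The limit in $n$ is taken first.

**Corollary 1 (Transition in the number of visits).** *Under A2, along any sequence of triples $(J,\tau,\varepsilon)$:*

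*(i) The two critical values are bounded if and only if $J^\tau\rho^2$ is bounded.*

*(ii) If $J^\tau\rho^2\to0$, then $\operatorname{size}(\mathcal P_\varepsilon)\to\alpha$.*

*(iii) If $J^\tau\rho^2\to\infty$, then $\operatorname{size}(\mathcal P_\varepsilon)\to1$, even when restricted to the balanced trials of Theorem 2.*

Lemma 3 also suggests a repair, since $\Delta=0$ for independent factors. Multiplying estimates from separate halves of a sample is a standard device (see, e.g., Kim and Ramdas, 2024). For even $n$, let $\hat\xi_j=(\hat\beta_j,\hat\gamma_j)$ be the average over half $j$. Define
$$\tilde\psi=\tfrac12(\hat\beta_1^\top\hat\gamma_2+\hat\beta_2^\top\hat\gamma_1),\qquad \tilde\sigma^2=\tfrac12\sum_{j=1}^2(\hat\gamma_j,\hat\beta_j)^\top\hat\Sigma\,(\hat\gamma_j,\hat\beta_j),$$
and $\tilde T_n=\sqrt n(\tilde\psi-\psi)/\tilde\sigma$.

**Proposition 1 (Products across halves).** *Along an admissible sequence, suppose that $\sqrt{n/2}\,\{\hat\xi_j-\xi(P_n)\}$, $j=1,2$, converge jointly to independent $N(0,\Sigma)$ vectors. Then $\tilde\psi-\hat\psi=O_P(1/n)$ and $\limsup_nP_n(|\tilde T_n|>C_\alpha)\le\alpha$. If the sequence is constant, then $\lim_nP(|\tilde T_n|>z)\le\alpha$.*

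This change keeps first-order efficiency and restores pointwise validity for every $K$. Cross-fitting the nuisance functions does not achieve this, because the final product still pairs each observation with itself.

## 5 Illustrative example

Fix $\rho\in[0,1)$ and $\pi\in(0,1)$, and let the $J_t$ be arbitrary. We define a distribution $P_{\rho,\pi}$ as follows.

Treatment $A_1$ is Bernoulli with probability $\pi$. No one is censored, so $A_t=1$ for $t\ge2$. The variables $L_1,\dots,L_\tau$ are empty. At each visit, $Z_t$ is uniform on $\{1,\dots,J_t\}$ and independent of the past. With probability $\rho$ the mediator equals $Z_t$, and otherwise it is a fresh uniform draw. Thus
$$g_{M,t}(m\mid H_{M,t})=\rho\,1\{m=Z_t\}+(1-\rho)/J_t.$$
With $\Gamma_t=\prod_{s\le t}g_{M,s}(M_s\mid H_{M,s})$, the outcome is
$$Y=\sum_{t=1}^\tau Y_t,\qquad Y_t=\frac{K_t}{K}\,\Gamma_{t-1}\left(1\{M_t=Z_t\}-\frac1{J_t}\right).$$
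We have $|Y|\le2$. The factor $\Gamma_{t-1}$ cancels the inverse probability weight in (1), which lets every mediator history contribute the same correlation. Treatment enters none of these equations, so it changes nothing for any individual.

**Proposition 2 (A trial of an inert treatment).** *The distribution $P_{\rho,\pi}$ belongs to $\mathcal P$, and it has*
$$\xi=0,\qquad \Sigma=\frac1{\pi K}\begin{pmatrix}1&\rho\\ \rho&(1-\pi)^{-1}\end{pmatrix}\otimes I_d.$$
*All canonical correlations equal $r=\rho\sqrt{1-\pi}$. For independent $U_1,U_2\sim\chi^2_d$,*
$$T(0,\Sigma)\overset{d}{=}\frac{(1+r)U_1-(1-r)U_2}{2\{(1+r)^2U_1+(1-r)^2U_2\}^{1/2}}.\tag{4}$$

Consider a 1:1 trial with a binary mediator whose conditional probabilities are 0.1 and 0.9. Then $r^2=0.32$. The location $\Delta(\Sigma)$ is 0.92 with three visits, 1.94 with five, and 7.87 with nine. With nine visits, Lemma 3(ii) at $s=3.6$ shows that the 5% test finds a positive indirect effect with limiting probability above 0.99.

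The failure does not depend on taking the limit in $n$ first.

**Proposition 3 (Finite samples).** *Under $P_{\rho,1/2}$ with $\rho>0$, and with the true nuisance functions, for every $n$,*
$$\Pr\left(\hat\psi-\frac{z\hat\sigma}{\sqrt n}>0\right)\ \ge\ 1-\frac{20+56z^2}{\rho^2\min(n,K-1)}.$$

## 6 Discussion

The conservativeness of the Wald test for a product of two coefficients does not extend to longitudinal interventional effects. Better regression estimators cannot restore it, since our examples apply with known nuisance functions. A larger fixed critical value must be of order $\sqrt K$ when $\rho>0$ is fixed. The statistic itself has to change, either as in Proposition 1 or through minimum-distance methods (Andrews and Mikusheva, 2016; Bei and Navjeevan, 2026).

Some limitations remain. Theorem 1 concerns fixed distributions, so $K\le8$ does not guarantee coverage along drifting sequences. For those sequences we determine the critical value only up to the constant $C_\alpha$, which is too large for practical calibration. We also exclude singular $\Sigma$. Finally, our examples are worst cases, and they imply nothing about the data analysis in DWR.

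# Supplementary materials

## S1 Auxiliary results

We use the Gaussian concentration and Poincaré inequalities (Boucheron, Lugosi and Massart, 2013, Theorems 5.6 and 3.20). If $F$ is a 1-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le1$, and each of $\Pr(F>EF+s)$ and $\Pr(F<EF-s)$ is at most $e^{-s^2/2}$. We also use $\Pr(|N|>s)\le e^{-s^2/2}$ for a standard normal $N$.

The following identity is due to Glonek (1993); see also Drton and Xiao (2016, Theorem 3.4(a)). We include a proof for completeness.

**Lemma S1.** *If $x,y$ are independent standard normals and $a,b\ge0$ are not both zero, then $(ax^2-by^2)^2/(a^2x^2+b^2y^2)\sim\chi^2_1$.*

*Proof.* The case $ab=0$ is immediate. Otherwise write $x+iy=Re^{i\vartheta}$ and $\vartheta'=\arg(ax+iby)$. The ratio equals $R^2\cos^2(\vartheta+\vartheta')$. With $\omega=e^{2i\vartheta}$ and $k=(a-b)/(a+b)\in(-1,1)$,
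$$e^{2i(\vartheta+\vartheta')}=\omega\,\frac{\omega+k}{1+k\omega}.$$
The right side is analytic on a neighborhood of the closed unit disc and vanishes at zero. Its positive powers therefore have mean zero for uniform $\omega$, so it is itself uniform on the circle. It is also independent of $R$. Hence the ratio has the law of $R^2\cos^2\vartheta=x^2$. ∎

**Lemma S2.** *Along an admissible sequence, $T_n\rightsquigarrow T(\mu,\Sigma)$ if $\sqrt n\,\xi(P_n)\to\mu$, and $T_n\rightsquigarrow N(0,1)$ if $\sqrt n\,|\xi(P_n)|\to\infty$. These limits have no atoms.*

*Proof.* The first claim follows from the continuous mapping theorem, since the denominator in (3) is almost surely positive.

For the second, put $G_n=(\gamma(P_n),\beta(P_n))$ and $\hat G=(\hat\gamma,\hat\beta)$. Then
$$\hat\psi-\psi=\tfrac12(\hat G+G_n)^\top\{\hat\xi-\xi(P_n)\}.$$
Every subsequence has a further subsequence on which $G_n/|G_n|$ converges to a unit vector $e$. On it, $\hat G/|G_n|\to e$ in probability, and Slutsky's theorem gives the normal limit.

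Finally, $\{|T(\mu,\Sigma)|=c\}$ is contained in the zero set of a nonzero polynomial of degree four, so it has probability zero. ∎

## S2 Signature bound (Lemma 1)

*Proof.* Whiten $w$ and diagonalize the form. By Sylvester's law of inertia, this preserves $p$ and $q$. Let $k=\max(p,q)$. Pair each positive eigenvalue with a negative one, padding the shorter list with zeros and adding unused Gaussian coordinates as needed.

Four times the statistic then has the law of $(\sum_{j=1}^kf_j)^2/\sum_{j=1}^ks_j^2$, where
$$f_j=a_jx_j^2-b_jy_j^2,\qquad s_j^2=a_j^2x_j^2+b_j^2y_j^2.$$
Here $a_j,b_j\ge0$, $a_j+b_j>0$, and all $x_j,y_j$ are independent standard normals. By the Cauchy–Schwarz inequality,
$$\frac{(\sum_jf_j)^2}{\sum_js_j^2}\le\sum_{j=1}^k\frac{f_j^2}{s_j^2}.$$
The summands on the right are independent, and each is $\chi^2_1$ by Lemma S1. ∎

## S3 The example (Propositions 2 and 3)

*Proof of Proposition 2.* Since $Z_t$ is uniform and independent of the past, backward induction gives
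$$Q_{Z,t}=\sum_{s<t}Y_s,\qquad Q_{L,t}=Q_{Z,t}+\frac{K_t}K\Gamma_{t-1}\left(1\{Z_t=m_t\}-\frac1{J_t}\right).$$
In particular, $Q_{Z,t+1}=Q_{L,t}$ when $M_t=m_t$. Formula (1) becomes
$$D_\varphi(\bar m)=\frac{A_1}\pi\sum_t\frac{K_t}K\,1\{\bar M_{t-1}=\bar m_{t-1}\}\left(1\{Z_t=m_t\}-\frac1{J_t}\right).$$
The trajectory $\bar M$ is uniform and independent of $A_1$. The sums in (2) telescope, giving
$$D_\delta(\bar m)=W\left(1\{\bar M=\bar m\}-\frac1K\right),\qquad W=\frac{A_1}\pi-\frac{1-A_1}{1-\pi}.$$

As columns of $B$, take the functions
$$\bar m\mapsto(K_t/K)^{1/2}\,1\{\bar m_{t-1}=p\}\,e(m_t).$$
Here $t$ ranges over visits, $p$ over mediator histories of length $t-1$, and $e$ over an orthonormal basis of the zero-sum vectors in $\mathbb R^{J_t}$. These functions are orthonormal and sum to zero. There are $\sum_t(K_t-K_{t-1})=d$ of them. In this basis,
$$\sqrt K\,D=\left(\frac{A_1}{\pi}v_Z,\ Wv_M\right),\tag{5}$$
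where the $(t,p,e)$ coordinate of $v_Z$ is $K_t^{1/2}1\{\bar M_{t-1}=p\}e(Z_t)$, and $v_M$ has $e(M_t)$ in place of $e(Z_t)$.

Coordinates belonging to visit $t$ have mean zero given the earlier visits. Distinct histories $p$ at the same visit are disjoint events. For basis vectors $e,e'$,
$$E[e(Z_t)e'(Z_t)]=E[e(M_t)e'(M_t)]=\frac{e^\top e'}{J_t},\qquad E[e(Z_t)e'(M_t)]=\rho\,\frac{e^\top e'}{J_t}.$$
Thus $v_Z$ and $v_M$ have mean zero, identity covariance, and cross-covariance $\rho I_d$. They are independent of $A_1$, and
$$E[(A_1/\pi)^2]=E[WA_1/\pi]=\frac1\pi,\qquad E[W^2]=\frac1{\pi(1-\pi)}.$$
This gives $\xi$ and $\Sigma$, and A1 follows.

Rescaling either block by a positive constant leaves $T(0,\Sigma)$ unchanged. We may therefore take unit variances and correlation $r$. Put $U_1=|x+y|^2/\{2(1+r)\}$ and $U_2=|x-y|^2/\{2(1-r)\}$, which are independent $\chi^2_d$ variables. Then
$$2x^\top y=(1+r)U_1-(1-r)U_2,\qquad |x|^2+|y|^2+2r\,x^\top y=(1+r)^2U_1+(1-r)^2U_2,$$
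which proves (4). ∎

*Proof of Proposition 3.* Let $(u_i,v_i)$ be the vector (5) for observation $i$, with $\pi=1/2$. It is centered, with covariance blocks $2I$, $4I$ and $2\rho I$. Moreover,
$$|v_Z|^2=|v_M|^2=\sum_tK_t(1-1/J_t)=d.$$
Hence $E[u_1^\top v_1]=2\rho d$ and $E[(u_1^\top v_1)^2]\le8d^2$.

Put $k_{ij}=u_i^\top v_j+u_j^\top v_i$. For $i\ne j$, this has mean zero given either observation, and $E[k_{ij}^2]=16d+8\rho^2d\le24d$. Define
$$F=\sum_{i,j}u_i^\top v_j,\qquad S=\sum_i\Big(\sum_jk_{ij}\Big)^2.$$
Then $\hat\psi=F/(Kn^2)$. Bounding an empirical variance by the empirical second moment gives $\hat\sigma^2\le S/(K^2n^3)$. It therefore suffices that $F>z\sqrt S$.

With $m=\min(n,d)$, the moment bounds give $E[F]=2\rho dn$ and
$$\operatorname{Var}F\le8nd^2+12n^2d\le\frac{20n^2d^2}m,\qquad E[S]\le32nd^2+24n^2d\le\frac{56n^2d^2}m.$$
Chebyshev's inequality yields $\Pr(F\le\rho dn)\le20/(\rho^2m)$. Markov's inequality yields $\Pr(z\sqrt S\ge\rho dn)\le56z^2/(\rho^2m)$. A union bound completes the proof. ∎

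## S4 Exact size (Theorem 1)

*Proof.* Let $\psi(P)=0$. If $\xi\ne0$, the limiting rejection probability is $\alpha$ by Lemma S2. If $\xi=0$, it is $\Pr\{|T(0,\Sigma)|>z\}$. The form $x^\top y$ has $d$ eigenvalues of each sign, so Lemma 1 bounds this probability by $\Pr(\chi^2_d>4z^2)$.

To attain $\alpha$, add $1\{M_1=1\}$ to the outcome of $P_{\rho,\pi}$. This adds the constant $1\{m_1=1\}$ to $D_\varphi(\bar m)$. It leaves $\Sigma$ and $\gamma=0$ unchanged and makes $\beta\ne0$.

To approach the other bound, let $\rho\uparrow1$ and $\pi\downarrow0$ in $P_{\rho,\pi}$. Then $r\to1$, and the right side of (4) converges almost surely to $\sqrt{U_1}/2$. The rejection probability converges to $\Pr(U_1>4z^2)$. ∎

## S5 Canonical correlations (Lemma 2)

*Proof.* We work in $L_2(P)$. An *increment* at a component of $X$ is a function of that component and its past that has mean zero given the past. Increments at different components are orthogonal. Write $D^\circ(h)=D_\delta(h)-E[D_\delta(h)]$ and $W_t=W_t'-W_t^\star$.

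*Step 1: the influence functions.* By (1), $D_\varphi(\bar m)-\varphi(\bar m)$ is a sum of increments at the $L$ and $Z$ variables. It is therefore orthogonal to every increment at a mediator.

Suppose that $h$ depends only on $\bar m_t$. Then $q_s'=h(\bar M_t)$ for $s>t$, and summation by parts in (2) gives
$$D'_\lambda(h)=W_t'h(\bar M_t)-\sum_{s\le t}(W_s'-W_{s-1}')q_s'.$$
The terms of the last sum are increments at treatments. In (2), the centered first term is an increment at $L_1$, and the $s$th summand is a sum of increments at $Z_s$, $M_s$ and $L_{s+1}$. The same statements hold for $\bar a^\star$.

Hence $W_th(\bar M_t)$ is the orthogonal sum of $D^\circ(h)$, a constant, and increments at treatments. It follows that
$$\|D^\circ(h)\|^2\le E[W_t^2h(\bar M_t)^2].\tag{6}$$
Since $W_t$ is a function of $H_{M,t}$, it also follows that the increment of $D^\circ(h)$ at $M_t$ is
$$W_t\{h(\bar M_t)-E[h(\bar M_t)\mid H_{M,t}]\}.\tag{7}$$

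*Step 2: orthogonalization in time order.* Enumerate the pairs $b=(t,p)$, where $p$ is a mediator history of length $t-1$, in nondecreasing order of $t$. For $e\in\mathbb R^J$, let $h_{b,e}(\bar m)=1\{\bar m_{t-1}=p\}e(m_t)$. Let $\mathcal H_b$ be the span of the $D^\circ(h_{b',e})$ with $b'\le b$, and let $\mathcal H_0=\{0\}$.

Since $\Sigma$ is nonsingular, the kernel of $h\mapsto D^\circ(h)$ consists of the constants. When $e$ is constant, $h_{b,e}$ is either constant or of the form $h_{b',e'}$ for an earlier pair $b'$. Consequently each space $\mathcal H_b\ominus\mathcal H_{b-1}$ has dimension $J-1$, and these dimensions sum to $d$.

The quantity $\sum_ir_i^2$ is the sum of the squared norms of the projections of an orthonormal basis of $\{D^\circ(h)\}$ onto the span of the centered components of $B^\top D_\varphi$. It suffices to show that each $\mathcal H_b\ominus\mathcal H_{b-1}$ contributes at most $(J-1)\rho^2$.

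*Step 3: one pair $b=(t,p)$.* Let $R(e)$ be the residual of $D^\circ(h_{b,e})$ after projection onto $\mathcal H_{b-1}$. It is unchanged when a constant is added to $e$. Let $\Pi$ be the projection onto the increments at $M_t$ that vanish outside $\{\bar M_{t-1}=p\}$. By (7), $\Pi$ annihilates $\mathcal H_{b-1}$.

Put $\omega=E[W_t^21\{\bar M_{t-1}=p\}]$, which is positive by (6) and Step 2. Let $\tilde E$ denote expectation with weight $W_t^21\{\bar M_{t-1}=p\}/\omega$. Write $g=g_{M,t}(\cdot\mid H_{M,t})$ and $\tilde g=\tilde E[g]$. From (7), and from (6) applied to $e$ centered under $\tilde g$, we obtain
$$\|\Pi R(e)\|^2=\omega\,\tilde E[\operatorname{Var}_g(e)],\qquad \|R(e)\|^2\le\omega\operatorname{Var}_{\tilde g}(e).$$

Choose an orthonormal basis $e_1,\dots,e_{J-1}$ of the mean-zero functions in $L_2(\tilde g)$. Let $\Omega$ and $\Omega_\Pi$ be the Gram matrices of the $R(e_k)$ and of the $\Pi R(e_k)$. Then $0\prec\Omega\preceq\omega I$. The sum of $\|\Pi f\|^2$ over an orthonormal basis of $\mathcal H_b\ominus\mathcal H_{b-1}$ is therefore
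$$\operatorname{tr}(\Omega^{-1}\Omega_\Pi)\ \ge\ \sum_k\tilde E[\operatorname{Var}_g(e_k)]=(J-1)-\Big(\sum_{j=1}^J\frac{\tilde E[g_j^2]}{\tilde g_j}-1\Big).$$
The last equality is Parseval's identity for $g/\tilde g-1$ in $L_2(\tilde g)$.

By Step 1, the range of $\Pi$ is orthogonal to the centered components of $D_\varphi$. So the contribution of $b$ to $\sum_ir_i^2$ is at most $\sum_j\tilde E[g_j^2]/\tilde g_j-1$.

*Step 4: positivity.* Each $g_j$ lies in $[\varepsilon,u]$, where $u=1-(J-1)\varepsilon$. Thus $g_j^2\le(\varepsilon+u)g_j-\varepsilon u$. Using $\sum_j1/\tilde g_j\ge J^2$,
$$\sum_j\frac{\tilde E[g_j^2]}{\tilde g_j}-1\le J(\varepsilon+u)-J^2\varepsilon u-1=(Ju-1)(1-J\varepsilon)=(J-1)\rho^2.\qquad∎$$

## S6 Location of the Wald statistic (Lemma 3)

*Proof.* The Wald statistic is invariant under invertible linear changes of coordinates. Passing to canonical coordinates, we may assume that $x$ and $y$ have identity covariance and cross-covariance $R=\operatorname{diag}(r_i)$, with $0\le r_i<1$. The inner product becomes a bilinear form with an invertible matrix $F$.

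Write $w=(x,y)$ and
$$G=(G_1,G_2)=\big(F(\mu_2+y),\,F^\top(\mu_1+x)\big),\qquad G_0=(F\mu_2,\,F^\top\mu_1).$$
With $\|G\|_\Sigma^2=G^\top\Sigma G$, we have
$$2T=\frac{G^\top w+G_0^\top w}{\|G\|_\Sigma}.$$
Completing the square gives
$$\|G\|_\Sigma\ge|(I-R^2)^{1/2}G_j|,\qquad j=1,2.\tag{8}$$

Let $C=(I+R^2)^{-1}$ and decompose
$$w=w^\circ+\big(C(x-Ry),\,C(y-Rx)\big),\qquad w^\circ=\big(CR(Rx+y),\,CR(x+Ry)\big).$$
The vector $x-Ry$ is $N(0,I-R^2)$ and independent of $y$, while $G_1$ is a function of $y$. Therefore
$$N_1=\frac{G_1^\top C(x-Ry)}{|C(I-R^2)^{1/2}G_1|}$$
is standard normal. Define $N_2$ symmetrically. Since $0\prec C\preceq I$, (8) implies
$$\frac{|G^\top(w-w^\circ)|}{\|G\|_\Sigma}\le|N_1|+|N_2|.\tag{9}$$

By the Cauchy–Schwarz inequality, $|G^\top w^\circ|\le\|G\|_\Sigma\,\Lambda$, where $\Lambda^2=w^{\circ\top}\Sigma^{-1}w^\circ$. The variables
$$u_i=\frac{x_i+y_i}{\sqrt{2(1+r_i)}},\qquad v_i=\frac{x_i-y_i}{\sqrt{2(1-r_i)}}$$
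are independent standard normals, and
$$\Lambda^2=\sum_i\frac{r_i^2}{(1+r_i^2)^2}\left\{(1+r_i)^2u_i^2+(1-r_i)^2v_i^2\right\}.$$
All coefficients are at most one, so $\Lambda$ is 1-Lipschitz in $(u,v)$. Also $E[\Lambda^2]=4\Delta^2$, where $\Delta=\Delta(\Sigma)$. The Poincaré inequality now gives
$$2\Delta-1\le E[\Lambda]\le2\Delta.\tag{10}$$

*Part (i).* If $G_0\ne0$, then $N_3=G_0^\top w/\|G_0\|_\Sigma$ is standard normal. Moreover,
$$\frac{\|G\|_\Sigma}{\|G_0\|_\Sigma}\ge\frac{|G_0^\top\Sigma G|}{\|G_0\|_\Sigma^2}\overset d=|1+\kappa N|$$
for some $\kappa\ge0$ and a standard normal $N$. For $\kappa>0$, the density of $1+\kappa N$ on $[-1/2,1/2]$ is at most $2e^{-1/2}/\sqrt{2\pi}<1/2$. So the ratio on the left is below $\alpha/2$ with probability at most $\alpha/2$. This also holds when $\kappa=0$.

Outside that event,
$$2|T|\le\Lambda+|N_1|+|N_2|+2|N_3|/\alpha,$$
where the last term is omitted if $G_0=0$. Take $s=\sqrt{2\log(8/\alpha)}$. Each of the four events $\{\Lambda>2\Delta+s\}$ and $\{|N_j|>s\}$ has probability at most $\alpha/8$. Outside all five events, $|T|\le\Delta+(3/2+1/\alpha)s$.

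*Part (ii).* Here we may take $F=I$ and $R=rI$, so $G=(y,x)$ and $w^\circ=r(1+r^2)^{-1}\Sigma G$. The Cauchy–Schwarz step is then an equality, with $G^\top w^\circ=\|G\|_\Sigma\Lambda$. By (9),
$$2T\ge\Lambda-|N_1|-|N_2|.$$
Apply (10), Gaussian concentration and a union bound.

*Part (iii).* When $\mu=0$, the numerator of $T$ is $G_2^\top(y-Rx)+G_2^\top Rx$. Conditioning on $x$ and using (8), the first term contributes at most $|N|$ to $|T|$, for a standard normal $N$. By (8) again, the second contributes at most $\mathcal E=|(I-R^2)^{-1/2}Rx|$, which has the stated second moment. ∎

## S7 Critical values (Theorem 2 and Corollary 1)

*Proof of Theorem 2.* Constant sequences are admissible, so $c_{\rm test}\le c_{\rm int}$.

For the upper bound, take an admissible sequence in $\mathcal P_\varepsilon$. The quantity
$$\sum_ir_i^2=\operatorname{tr}(\Sigma_{11}^{-1}\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21})$$
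is continuous in $\Sigma$, so the bound of Lemma 2 holds for the limiting covariance. The function $s\mapsto s/(1+s)$ is increasing and concave, and hence $\Delta(\Sigma)\le\Delta^\star$.

Every subsequence has a further subsequence covered by one of the two cases of Lemma S2. In the first case, Lemma 3(i) bounds the limiting probability of $|T_n|>\Delta^\star+C_\alpha$ by $\alpha$. In the second, the same bound holds because $\Pr(|N|>C_\alpha)\le\alpha$.

For the lower bound, note that $P_{\rho,\pi}\in\mathcal P_\varepsilon$ when $\rho=1-J\varepsilon$. Its location satisfies
$$\Delta^2=\frac{dr^2}{2(1+r^2)},\qquad r^2=\rho^2(1-\pi).$$
Lemma 3(ii) with $s=2$ gives
$$\Pr\{T(0,\Sigma)\ge\Delta-7/2\}\ge1-3e^{-2}>1/2\ge\alpha.$$
Every valid critical value is therefore at least $\Delta-4$. Letting $\pi\downarrow0$ proves the general bound, and taking $\pi=1/2$ proves the bound for balanced trials. ∎

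*Proof of Corollary 1.* We have $K/2\le d\le K$ and $d\rho^2/4\le(\Delta^\star)^2\le d\rho^2/2$, so (i) follows from Theorem 2.

For (ii), suppose $d\rho^2<1$. By Lemma 2, Lemma 3(iii) and Markov's inequality, at $\xi=0$ and for any $\eta\in(0,z)$,
$$\Pr\{|T(0,\Sigma)|>z\}\le\Pr(|N|>z-\eta)+\frac{d\rho^2}{\eta^2(1-d\rho^2)}.$$
Let $d\rho^2\to0$ and then $\eta\to0$. Null distributions with $\xi\neq0$ have limiting level $\alpha$, and §S4 constructs one in $\mathcal P_\varepsilon$.

For (iii), the distribution $P_{\rho,1/2}$ has $\Delta^2\ge d\rho^2/6\to\infty$. Apply Lemma 3(ii) with $s=\Delta/3$. ∎

## S8 Products across halves (Proposition 1)

*Proof.* Direct expansion gives
$$\hat\psi-\tilde\psi=\tfrac14(\hat\beta_1-\hat\beta_2)^\top(\hat\gamma_1-\hat\gamma_2)=O_P(1/n).$$
Also, $2\tilde\psi$ is the inner product of $(\hat\beta_1,\hat\gamma_1)$ and $(\hat\gamma_2,\hat\beta_2)$. These vectors are asymptotically independent. The statistic $\tilde T_n$ is the Wald statistic of that inner product, with sample size $n/2$ and a block-diagonal covariance estimate.

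The proof of Lemma S2 therefore applies with $2d$ in place of $d$, and all canonical correlations are zero. Lemma 3(i) gives the claim for sequences. For a constant sequence, the limit is standard normal if $\xi\ne0$. If $\xi=0$, its absolute value is at most $|N|$ by Lemma 3(iii). ∎
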